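# The Exact Complexity of Manipulating Egalitarian k-Coalitional Games on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An organizer asks agents to name their friends, and splits them into $k$ coalitions so that the worst-off agent is with as many friends as possible. Barr et al. (ECAI 2024) showed that it is coNP-hard to decide whether a single, fully informed agent can gain by misreporting. We determine the exact complexity for every fixed $k\ge2$.

Deciding whether hiding friends can improve the agent's worst outcome is $\Sigma_2^p$-complete, in both directed and undirected graphs. The same holds for weak-improvement, strict-improvement and socially-aware manipulation. In graphs with $n$ agents, it is even $\Sigma_2^p$-hard to distinguish no gain from a gain of $n^{1-\varepsilon}$. Improving the best outcome by hiding friends is only $\Theta_2^p$-complete, provided that the empty report is allowed. For an agent who adds edges to an undirected graph, the worst-case, best-case and socially-aware problems are all $\Sigma_2^p$-complete. Our results prove a conjecture of Barr et al. on undirected graphs.

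In all these settings, checking a given report is $\Theta_2^p$-complete. Finally, in directed graphs, existence and checking are both $\Theta_2^p$-complete for worst-case manipulation when the organizer only guarantees one friend to each agent.

## 1 Introduction

A school that divides its pupils into $k$ classes may collect lists of friends and then look after the loneliest pupil first. This policy invites strategic lists. A pupil who names few friends becomes the loneliest on paper, and the school may have to place all of them with him. If he chooses the names well, the needs of the other pupils will bring along further friends whom he never named. How hard is it to find such a list?

Barr, Trabelsi, Kraus, Roditty and Hazon [2] studied this question for $k$-coalitional games on graphs. For an organizer who maximizes egalitarian welfare (*Max-Egal*) in a directed graph, they proved that the existence of a manipulation is coNP-hard. For undirected graphs they proved hardness for one type of manipulation and conjectured it for the others. They also gave NP-hardness results for an organizer who only wants everyone to have a friend (*At-Least-1*). These bounds leave open whether a manipulator with a SAT solver can solve his problem efficiently.

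In this paper, we replace these bounds by completeness results. Our main theorem concerns a manipulator who removes edges under Max-Egal. For four of the five manipulation types of [2], including socially-aware manipulation, existence is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, polynomially many calls to a SAT solver therefore do not suffice to find such a manipulation. This remains true when some report gains $n^{1-\varepsilon}$ friends.

We then show that adding edges to an undirected graph is $\Sigma_2^p$-complete as well, even when the true egalitarian welfare is $11$. The remaining Max-Egal problems, and the At-Least-1 problems in directed graphs, are complete for $\Theta_2^p$, the class of parallel access to NP. Table 1 gives the precise cases.

The Max-Egal lower bounds come from one construction, which turns a Boolean circuit into a social network. Above a certain welfare threshold, the circuit dictates how the manipulator's friends can be divided. At or below the threshold, they can be divided arbitrarily. The second property lets us control all of the exponentially many reports, including those that lower the welfare on purpose.

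## 2 Preliminaries

Let $G=(A,E)$ be a graph on $n\ge k$ agents, where $k\ge 2$ is fixed. In a directed graph, "neighbor" means out-neighbor. A *partition* $\mathcal P$ divides $A$ into exactly $k$ non-empty coalitions.

The manipulator is $m\in A$, and $F$ is his set of true neighbors, or *friends*. The *trace* $T(\mathcal P)$ is the set of friends in his coalition. His utility is $u(\mathcal P)=|T(\mathcal P)|$.

A *report* is a set $R\subseteq A\setminus\{m\}$. A manipulator $m^-$ reports some $R\subseteq F$, and a manipulator $m^+$ reports some $R\supseteq F$. The organizer sees the graph $G_R$, in which the neighbors of $m$ are $R$. In a directed graph only the edges leaving $m$ change. In an undirected graph the edge $\{m,a\}$ is present exactly when $a\in R$, as in [2]. We allow $R=\emptyset$. This convention is used only in the upper bounds of Theorem 2, and all our lower bounds hold with or without it.

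Let $\mathrm{val}_R(\mathcal P)$ be the minimum, over all agents, of the number of neighbors in $G_R$ that the agent has in his own coalition. Let $\mathrm{opt}(R)=\max_{\mathcal P}\mathrm{val}_R(\mathcal P)$. Note that $\mathrm{val}_{R'}\le \mathrm{val}_R$ whenever $R'\subseteq R$.

**Definition 1 (Objectives).** With *Max-Egal*, the organizer chooses from $O(R)=\{\mathcal P:\mathrm{val}_R(\mathcal P)=\mathrm{opt}(R)\}$. With *At-Least-1*, he chooses from $O(R)=\{\mathcal P:\mathrm{val}_R(\mathcal P)\ge1\}$.

Let $LB(R)$ and $UB(R)$ be the minimum and maximum of $u$ over $O(R)$. Both are $0$ if $O(R)$ is empty.

**Definition 2 (Manipulation types [2, 10]).** A report $R$ is

- a *lower bound manipulation* (LBM) if $LB(R)>LB(F)$;
- an *upper bound manipulation* (UBM) if $UB(R)>UB(F)$;
- a *weak-improvement manipulation* (WIM) if it is both an LBM and a UBM;
- a *strict-improvement manipulation* (SIM) if $LB(R)>UB(F)$;
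- a *socially-aware manipulation* (SAM) if it is an LBM and $O(R)\subseteq O(F)$.

Its *improvement* is the increase in $LB$ for LBM and SAM, the increase in $UB$ for UBM, and the sum of the two increases for WIM and SIM.

Every SIM is a WIM, and every WIM or SAM is an LBM. We study decision versions of the two problems of [2].

**Definition 3 (The problems).** Fix an objective, a kind of manipulator and a type. The *existence problem* asks, given $G$ and $m$, whether there is a manipulation of that type. The *improvement problem* asks, given also $R$, whether $R$ is one.

An algorithm that finds an optimal manipulation, or reports that there is none, solves the existence problem. Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$, and that $\Theta_2^p$ consists of the problems decidable in polynomial time with non-adaptive NP queries. All our reductions are polynomial-time many-one reductions.

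## 3 Background

Waxman, Kraus and Hazon [10] determined which settings can be manipulated at all; their results are summarized in [2]. In directed graphs, adding edges never helps under either of our objectives, and At-Least-1 admits LBM but not UBM. In undirected graphs, Max-Egal admits LBM and UBM by adding edges, but not WIM.

The closest work is that of Barr et al. [2], who introduced SAM and proved the earlier bounds in Table 1. For directed graphs they also showed that the improvement problem is coNP-hard with Max-Egal and NP-hard with At-Least-1. They gave polynomial-time algorithms for At-Least-1 in undirected graphs, and studied the utilitarian objective. We do not consider these last two settings. We borrow from their reduction the idea of reporting so few friends that all of them must join the manipulator.

Bang-Jensen and Bessy [1] classified the complexity of splitting a graph into two parts with prescribed minimum degrees. One of their reductions keeps vertices together using squares of paths, and our powers of cycles serve the same purpose. The ring in Section 8 is a simplified form of the ring graphs used in [1, 2].

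$\Sigma_2^p$-complete manipulation problems are known elsewhere in social choice. Examples are the Kemeny procedure in judgment aggregation [3] and the Slater rule with weighted candidates [4].

| Objective | Graph | Manipulator | Types | Bound in [2] | This paper |
|---|---|---|---|---|---|
| Max-Egal | directed | $m^-$ | LBM, WIM, SIM, SAM | coNP-hard | $\Sigma_2^p$-complete (Thm. 3) |
| Max-Egal | undirected | $m^-$ | LBM, WIM, SIM, SAM | coNP-hard for LBM | $\Sigma_2^p$-complete (Thm. 3) |
| Max-Egal | undirected | $m^+$ | LBM, UBM, SAM | coNP-hard for LBM | $\Sigma_2^p$-complete (Thm. 5) |
| Max-Egal | directed | $m^-$ | UBM | coNP-hard | $\Theta_2^p$-complete (Thm. 7) |
| Max-Egal | undirected | $m^-$ | UBM | conjectured hard | $\Theta_2^p$-complete (Thm. 7) |
| At-Least-1 | directed | $m^-$ | LBM, SAM | NP-hard to optimize | $\Theta_2^p$-complete (Thm. 8) |

*Table 1: The existence problem, for every fixed $k\ge2$. In every row, the improvement problem is $\Theta_2^p$-complete (Theorems 7 and 8).*

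## 4 Upper Bounds

We begin with the membership results.

**Theorem 1.** *In every setting of Section 2, the improvement problem is in $\Theta_2^p$ and the existence problem is in $\Sigma_2^p$.*

*Proof.* For all $i,j,j'\in\{0,\dots,n\}$, ask whether some partition has $u=i$, $\mathrm{val}_R=j$ and $\mathrm{val}_F=j'$. These are non-adaptive NP queries. The answers determine $LB$ and $UB$ for both $R$ and $F$, and whether $O(R)\subseteq O(F)$. For the existence problem, first guess $R$. ∎

**Theorem 2.** *For $m^-$, the existence problem is in $\Theta_2^p$ in each of the following cases:*

1. *the type is UBM and the objective is Max-Egal;*
2. *the graph is directed and the objective is At-Least-1;*
3. *the graph is directed, the objective is Max-Egal, and $\mathrm{opt}(F)$ is bounded by a constant.*

*In case 2, if there is a manipulation of a given type, then there is one that names a single friend.*

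*Proof.* By Theorem 1, it suffices to restrict attention to polynomially many reports, which can be tested in parallel. In case 1, the empty report makes every partition optimal, so it maximizes $UB$.

In the other cases, let $R$ be a manipulation and choose $\mathcal P\in O(R)$ with $u(\mathcal P)=UB(R)$. Put $j=1$ in case 2 and $j=\mathrm{opt}(R)\le\mathrm{opt}(F)$ in case 3. Choose $R'\subseteq R\cap T(\mathcal P)$ of size $j$. In a directed graph, replacing $R$ by $R'$ affects only $m$, so $\mathrm{val}_{R'}(\mathcal P)=j$. Since $\mathrm{val}_{R'}\le\mathrm{val}_R$, we get $\mathcal P\in O(R')\subseteq O(R)$. Hence $R'$ is a manipulation of the same type, and it has constant size. ∎

## 5 The Complexity of Manipulation by Removing Edges

In Sections 5–7 the objective is Max-Egal. Our main result is the following.

**Theorem 3.** *Fix $k\ge2$, $0<\varepsilon<1$, and one of the types LBM, WIM, SIM and SAM. The existence problem for $m^-$ is $\Sigma_2^p$-complete, in both directed and undirected graphs. Moreover, it is $\Sigma_2^p$-hard to distinguish instances with no LBM from instances with a manipulation of the given type whose improvement is at least $n^{1-\varepsilon}$.*

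We reduce from the standard $\Sigma_2^p$-complete problem [7, 11].

**Definition 4 ($\exists\forall$-SAT).** Given a Boolean formula $\varphi(x,y)$, call $x\in\{0,1\}^t$ *winning* if $\varphi(x,y)$ holds for all $y$. The question is whether a winning $x$ exists.

### 5.1 From Circuits to Graphs

Our gadget is specified by a circuit.

**Definition 5 (Scheme).** A *scheme* consists of integers $w\ge2$ and $q\ge3w$, disjoint non-empty sets $F$ and $D$, and a Boolean circuit $\Gamma$ of fan-in at most two. The members of $D$ are called *probes*. The circuit accepts or rejects each input $z$. If it accepts, it also outputs

- a set $S(z)\subseteq F$, given by $|F|$ bits;
- for each $c\in D$, a number $h_c(z)\in\{1,\dots,w\}$, given by $w$ bits of which exactly $h_c(z)$ are true.

We write $h(z)=\min_{c\in D}h_c(z)$, and $|\Gamma|$ for the number of wires, including inputs and outputs.

For $a\neq m$, let $d(a,\mathcal P)$ be the number of neighbors of $a$, other than $m$, in his coalition. This number does not depend on the report. The number of neighbors that $a$ has in his coalition in $G_R$ is $d(a,\mathcal P)$ or $d(a,\mathcal P)+1$. It is $d(a,\mathcal P)$ if $a\notin F\cup R$.

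A partition $\mathcal P$ *represents* an accepted input $z$ if it has two distinct coalitions $C_\top,C_\bot$ with
$$F\cap C_\top=S(z),\qquad F\cap C_\bot=F\setminus S(z),\qquad D\subseteq C_\top,$$
and $d(c,\mathcal P)=q+h_c(z)$ for all $c\in D$. Its trace is then $S(z)$, $F\setminus S(z)$ or $\emptyset$.

**Lemma 4.** *Given a scheme, one can build, in time polynomial in $q+|\Gamma|$, an undirected graph on $O(q(|\Gamma|+k))$ agents with the following properties. The agents include $D$ and a manipulator $m$ whose set of friends is $F$.*

*(a) If $\mathrm{val}_R(\mathcal P)\ge q+2$, or if $R\subseteq F$ and $\mathrm{val}_R(\mathcal P)\ge q+1$, then $\mathcal P$ represents an accepted input.*

*(b) Every accepted input $z$ is represented by a partition $\mathcal P_z$ in which $m\in C_\top$ and $d(a,\mathcal P_z)\ge q+w$ for all $a\notin D\cup\{m\}$.*

*(c) Every $S\subseteq F$ is the trace of a partition $\mathcal P$ with $d(a,\mathcal P)\ge q$ for all $a\ne m$.*

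*The same holds for the directed graph obtained by replacing each edge with two opposite edges.*

*Proof.* Give each output bit of $\Gamma$ its own wire. Let $\Phi$ be the usual CNF encoding [8] of the statement that $\Gamma$ accepts. It has a variable for every wire and $O(|\Gamma|)$ clauses, each with at most three distinct literals. Its satisfying assignments are the wire values on accepted inputs.

**The construction of $G$.** Put $p=q-2$. A *block* is a cycle on at least $2p+2$ vertices in which all pairs at cyclic distance at most $p$ are joined. Each vertex has $2p$ neighbors in its block, and $2p\ge q+w$ because $q\ge3w\ge w+4$. Create blocks $B_\top$ and $B_\bot$, blocks $B_v$ and $B_{\bar v}$ for each variable $v$ of $\Phi$, and $k-2$ *spare* blocks.

For distinct blocks $B,B_1,\dots,B_r$ with $r\le3$, a *checker* $[B;B_1,\dots,B_r]$ is a new vertex with $q$ neighbors in its *base* $B$ and $w$ neighbors in each $B_i$. Create the following checkers:

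1. $[B_\lambda;B_\top,B_\bot]$ for each literal $\lambda$;
2. $[B_\top;B_v,B_{\bar v}]$ and $[B_\bot;B_v,B_{\bar v}]$ for each variable $v$;
3. $[B_\top;B_{\lambda_1},\dots,B_{\lambda_r}]$ for each clause $\lambda_1\vee\dots\vee\lambda_r$.

Each probe is a new vertex with $q$ neighbors in $B_\top$, and one neighbor in $B_v$ for each of its $w$ output wires $v$. Make each block just long enough that its vertices can have at most one neighbor each among the checkers and probes. There are $O(q|\Gamma|)$ such edges, which gives the size bound.

Finally, identify each $f\in F$ with a vertex of $B_v$, where $v$ is the output wire for $f$, and join $m$ to $F$. The arguments below apply to both the undirected and the directed graph.

**Property (a).** Under either hypothesis, $\mathrm{val}_R(\mathcal P)\ge q+1$. Checkers and probes are not in $F$, so each of them has $d(\cdot,\mathcal P)\ge q+1$.

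First, no block is split. Otherwise, two consecutive vertices of its cycle lie in different coalitions. Their closed neighborhoods in the block cover $2p+2$ vertices in total. One of the two coalitions contains at most $p+1$ of these, so one of the two vertices has at most $p$ block neighbors in its coalition. Even with a checker or probe, and with $m$, it has at most $p+2=q$ neighbors there. This is a contradiction.

A checker has at most $3w\le q$ neighbors in the blocks $B_i$, and exactly $q$ in its base. It must therefore be with its base and with at least one $B_i$. Likewise, each probe is with $B_\top$. Since $m$ is not alone, every coalition contains a block.

By the checkers of the first kind, every literal block is with $B_\top$ or $B_\bot$. There are $k$ coalitions and only $k-2$ spare blocks, so $B_\top$ and $B_\bot$ lie in distinct coalitions $C_\top$ and $C_\bot$. By the second kind, each of these coalitions contains exactly one of $B_v,B_{\bar v}$. Declare a literal true if its block is in $C_\top$. By the third kind, this assignment satisfies $\Phi$, so it comes from an accepted input $z$. By the placement of the friends and probes, $\mathcal P$ represents $z$.

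**Property (b).** Put $m$, $D$, $B_\top$ and the blocks of the true literals in $C_\top$. Put $B_\bot$ and the blocks of the false literals in $C_\bot$. Make each spare block a coalition, and put each checker with its base. Block vertices have $d\ge 2p\ge q+w$, checkers have $d\ge q+w$, and each probe $c$ has $d=q+h_c(z)$.

**Property (c).** Put $m$, $D$, $B_\top$ and the blocks that meet $S$ in one coalition, and all other non-spare blocks in a second. Make each spare block a coalition, and put each checker with its base. Different friends lie in different blocks, so the trace is $S$. Every agent other than $m$ has $d\ge q$. ∎

From now on, we consider reports $R\subseteq F$ in either graph and reports $R\supseteq F$ in the undirected graph. Define
$$h^R(z)=\min_{c\in D}\big(h_c(z)+\mathbf 1[c\in R]\big).$$
This equals $h(z)$ when $R\subseteq F$. Counting the neighbors of the probes shows that, if $\mathcal P$ represents $z$, then
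$$\mathrm{val}_R(\mathcal P)\le q+h^R(z),\qquad\text{and}\qquad \mathrm{val}_R(\mathcal P)\le q+h(z)\ \text{ if } m\notin C_\top. \tag{1}$$
If $h^R(z)\le w$, then Lemma 4(b) gives
$$\mathrm{val}_R(\mathcal P_z)=\min\{|R\cap C_\top|,\ q+h^R(z)\}. \tag{2}$$

### 5.2 Proof of Theorem 3

In the reduction, the organizer can give the manipulator exactly any $t$ friends that he names, unless they encode a winning assignment. If they do, the organizer has to give him almost all of his friends.

*Proof.* Membership follows from Theorem 1. Let $\varphi(x,y)$ be given, padded so that $t\ge7$.

**The construction.** Put $w=2$ and $q=t-1$, and use a single probe. Let $F$ have even size $M\ge4t$, to be chosen below. Distinguish $2t$ friends $a_{i,b}$, for $1\le i\le t$ and $b\in\{0,1\}$, and let
$$X(x)=\{a_{i,x_i}:1\le i\le t\}.$$
Split $F$ into equal halves $F_1\supseteq\{a_{1,0},a_{1,1}\}$ and $F_2\supseteq\{a_{2,0},a_{2,1}\}$. Every $X(x)$ meets both halves.

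The circuit reads a pair $(S,y)$ with $S\subseteq F$, and outputs $S$. It accepts in the following cases:

- **(A1)** $S=F$. Here $h=1$.
- **(A2)** $|S|=t$, and either $S$ is not of the form $X(x)$, or $S=X(x)$ and $\varphi(x,y)$ is false. Here $h=1$.
- **(A3)** $S=F_1$. Here $h=2$.

Let $G^0$ be the graph of Lemma 4 for the circuit with (A1) and (A2) only. Let $G^1$ be the graph for all three cases. We use $G^0$ for LBM and SAM, and $G^1$ for WIM and SIM.

A set of size $t$ is accepted with some $y$ if and only if it is not $X(x)$ for a winning $x$. Call such a set *available*. Some set is always available, for instance any $t$-set containing $a_{1,0}$ and $a_{1,1}$.

**Claim 1.** *In $G^0$, $\mathrm{opt}(F)=LB(F)=t$. In $G^1$, $\mathrm{opt}(F)=t+1$ and $LB(F)=UB(F)=M/2$.*

The values of $\mathrm{opt}(F)$ follow from Lemma 4(a), (1) and (2). In $G^0$, every optimal partition gives $m$ at least $t$ friends, and the partition $\mathcal P_z$ of an available set is optimal and gives exactly $t$. In $G^1$, every optimal partition represents an input of kind (A3). Its trace is non-empty, so it is $F_1$ or $F_2$.

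**Claim 2.** *If no $x$ is winning, then neither graph has an LBM.*

Let $R\subseteq F$ and $j=\mathrm{opt}(R)\le\mathrm{opt}(F)$. If $j=t+1$, then the graph is $G^1$ and $O(R)\subseteq O(F)$. Thus $LB(R)=M/2=LB(F)$.

Suppose that $j\le t$. Since $|R|\ge j$, we can choose $S\subseteq R$ of size $j$. There is a partition with trace $S$ in which every other agent has $d\ge j$. For $j\le t-1$ it comes from Lemma 4(c). For $j=t$ it comes from Lemma 4(b), because every $t$-set is available. This partition has value $j$ under $R$, so it lies in $O(R)$. Hence $LB(R)\le j\le t\le LB(F)$.

**Claim 3.** *If $x$ is winning and $R=X(x)$, then $\mathrm{opt}(R)=t$ and $LB(R)\ge M-t$ in both graphs.*

By (2), the partition of (A1) has value $t=|R|$, so $\mathrm{opt}(R)=t$. Every $\mathcal P\in O(R)$ therefore has $R\subseteq T(\mathcal P)$, and represents an accepted input by Lemma 4(a). Its trace is $\emptyset$, $F_1$, $F_2$, an available set, the complement of an available set, or $F$. A trace of the first four kinds cannot contain $R$. Thus $u(\mathcal P)\ge M-t$.

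**The improvement.** Let $R$ be as in Claim 3. In $G^0$ we have $\mathrm{opt}(R)=\mathrm{opt}(F)$, so $O(R)\subseteq O(F)$. Hence $R$ is an SAM with improvement at least $M-2t\ge M/2$. In $G^1$ we have $LB(R)\ge M-t>M/2=UB(F)$. Hence $R$ is an SIM with improvement at least $2(M/2-t)\ge M/2$.

It remains to choose $M$. Fix an integer $r>1/\varepsilon$ and put $M=4(t+|\varphi|)^r$. Using a binary counter for $|S|$, the circuit has size $O(M\log M)$. Therefore $n=O(M^{1+1/r}\log M)$. Since $(1+1/r)(1-\varepsilon)<1$, we get $M/2\ge n^{1-\varepsilon}$ once $\varphi$ is padded beyond a constant size. ∎

In $G^0$, the partition of (A1) has value $\min\{|R|,t\}$ under every report $R\subseteq F$, and this is optimal. So LBM and SAM remain $\Sigma_2^p$-hard even if the input includes one partition that solves the organizer's problem for all reports at once.

The welfare $t$ grows with the instance. By Theorem 2, this cannot be avoided in directed graphs unless $\Sigma_2^p=\Theta_2^p$.

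## 6 The Complexity of Manipulation by Adding Edges

In an undirected graph, a fake edge also raises the apparent utility of its other endpoint. The manipulator must then choose whom to help. This choice is hard even at constant welfare, and even for UBM.

**Theorem 5.** *Fix $k\ge2$ and one of the types LBM, UBM and SAM. In undirected graphs, the existence problem for $m^+$ is $\Sigma_2^p$-complete. Hardness holds even if $\mathrm{opt}(F)=11$ and every positive instance has a manipulation of that type with improvement $\Omega(n)$.*

We use a special kind of scheme, which will also serve in Section 7.

**Definition 6 (Halving scheme).** A scheme is *halving* if

- $F$ consists of two equal halves $F_1,F_2$, each of size at least $q+w$;
- every accepted $z$ has $S(z)\in\{F_1,F\}$ and $h(z)\le w-1$;
- some accepted $z$ has $h(z)\ge2$.

An accepted input is *full* if $S(z)=F$, and *half* otherwise. It is *$R$-best* if it maximizes $h^R$ among the accepted inputs.

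**Lemma 6.** *In the undirected graph of a halving scheme, let $R\supseteq F$. Then $\mathrm{opt}(R)=q+\max_z h^R(z)$, where $z$ ranges over accepted inputs, and*
$$UB(R)=\max_{z\ R\text{-best}}|S(z)|,\qquad LB(R)\le\min_{z\ R\text{-best}}|S(z)|.$$
*The inequality is an equality if $R=F$ or $\mathrm{opt}(R)>\mathrm{opt}(F)$. In the latter case, $O(R)\subseteq O(F)$.*

*Proof.* For every accepted $z$ we have $h^R(z)\le w$ and $|S(z)|\ge q+w$. So (2) gives $\mathrm{val}_R(\mathcal P_z)=q+h^R(z)$, and in particular $\mathrm{opt}(R)\ge q+2$. Lemma 4(a) and (1) now give the formula for $\mathrm{opt}(R)$. They also show that every $\mathcal P\in O(R)$ represents an $R$-best input $z$. For such a partition, $u(\mathcal P)\in\{0,|S(z)|\}$. Conversely, every $R$-best $z$ has $\mathcal P_z\in O(R)$ and $u(\mathcal P_z)=|S(z)|$. This proves the displayed statements.

If $R=F$, then $u(\mathcal P)\ge\mathrm{opt}(F)>0$, and equality follows. If $\mathrm{opt}(R)>\mathrm{opt}(F)$, then $\mathrm{val}_R(\mathcal P)>q+h(z)$, so $m\in C_\top$ by (1). Thus $u(\mathcal P)=|S(z)|\ge q+w\ge\mathrm{opt}(F)$. Every other agent has at least $\mathrm{opt}(R)-1\ge\mathrm{opt}(F)$ true neighbors in his coalition. Hence $\mathcal P\in O(F)$. ∎

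*Proof of Theorem 5.* Membership follows from Theorem 1. We reduce from $\exists\forall$-SAT. By taking the conjunction of $\varphi$ with a new existential variable, we may assume that $\varphi$ is false somewhere.

Put $w=3$, $q=9$ and $|F|=M=24(t+|\varphi|)$. The probes are $c_{i,b}$ for $1\le i\le t$ and $b\in\{0,1\}$. Now let $X(x)=\{c_{i,x_i}:1\le i\le t\}$. For $j\in\{1,2\}$, an input has *profile* $(x,j)$ if $h_c=j$ on $X(x)$ and $h_c=3$ on the other probes. Such an input has $h^R=j+1$ if $X(x)\subseteq R$, and $h^R=j$ otherwise.

**LBM and SAM.** Accept every input $(x,y)$, with profile $(x,2)$. Make it full exactly when $\varphi(x,y)$ holds. This scheme is halving and all its inputs are $F$-best. So $\mathrm{opt}(F)=11$ and $LB(F)=M/2$.

Whether $(x,y)$ is $R$-best depends only on $x$. If no $x$ is winning, then every $R$ has a half input that is $R$-best, so $LB(R)\le M/2$ and there is no LBM.

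If $x$ is winning, take $R=F\cup X(x)$. The $R$-best inputs are those with this $x$, and they are all full. Also $\mathrm{opt}(R)=12$. By Lemma 6, $R$ is an SAM with improvement $M/2$.

**UBM.** Use two kinds of accepted inputs. For every $x$ there is a full input with profile $(x,1)$. For every $(x,y)$ that falsifies $\varphi$ there is a half input with profile $(x,2)$. This scheme is halving, with $\mathrm{opt}(F)=11$ and $UB(F)=M/2$.

By Lemma 6, $R$ is a UBM exactly when some full input is $R$-best. This happens exactly when some full input has $h^R=2$ and no half input has $h^R=3$. Equivalently, $R$ contains some set $X(x)$, and every $x$ with $X(x)\subseteq R$ is winning. So a UBM yields a winning $x$. Conversely, a winning $x$ yields the UBM $F\cup X(x)$, with improvement $M/2$.

Both circuits have size $O(M)$, so $n=O(M)$. ∎

## 7 The Complexity of the Improvement Problem

We now show that the $\Theta_2^p$ upper bounds for checking a report, and for UBM by removing edges, are tight.

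**Theorem 7.** *Fix $k\ge2$. With Max-Egal, the following problems are $\Theta_2^p$-complete:*

1. *the improvement problem for $m^-$ and each of the five types, in directed or undirected graphs;*
2. *the improvement problem for $m^+$ and each of LBM, UBM and SAM, in undirected graphs;*
3. *the existence problem for $m^-$ and UBM, in directed or undirected graphs.*

**Definition 7 (Independence comparison).** Given undirected graphs $H_1,H_2$ with independence numbers $\alpha_1,\alpha_2$, decide whether $\alpha_1>\alpha_2$.

The complementary question, whether $\alpha_2\ge\alpha_1$, is $\Theta_2^p$-complete [6, 9]; see also [5, Lemma 2.1]. Since $\Theta_2^p$ is closed under complement, so is independence comparison.

*Proof of Theorem 7.* Membership follows from Theorems 1 and 2.

**The construction.** Let $H_1,H_2$ have at most $\nu$ vertices each. A *candidate* is a pair $(i,I)$ with $I$ independent in $H_i$. Its *level* is the even number $\ell=4|I|+2i$. Let $\ell^*$ be the largest level. It is attained only with $i=1$ if $\alpha_1>\alpha_2$, and only with $i=2$ otherwise.

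Put $w=4\nu+6$, $q=3w$, $|F|=M=8w$ and $D=\{c,c'\}$. For $\beta\in\{0,1\}$, define a halving scheme with the following accepted inputs:

- for each candidate, a full input with $h_c=\ell$ and $h_{c'}=\ell+1$;
- for each candidate with $i=1$, a half input with $h_c=h_{c'}=\ell+\beta$.

We use $\beta=0$ for LBM and SAM, and $\beta=1$ for the other types. The report of $m^+$ is $R^+=F\cup\{c\}$. The report $R^-$ of $m^-$ consists of $2w$ friends from each half of $F$. The function $\mathrm{val}_F$ is the same in the directed and undirected graphs, so Lemma 6 describes the truthful outcome in both.

**The case $\alpha_1\le\alpha_2$.** Every half input has $h\le\ell^*-1$, so all $F$-best inputs are full. Thus $LB(F)=M$, and there is no manipulation of any type.

**The case $\alpha_1>\alpha_2$.** For $\beta=0$, some half input is $F$-best, so $LB(F)=M/2$ and $\mathrm{opt}(F)=q+\ell^*$. For $\beta=1$, all $F$-best inputs are half, so $UB(F)=M/2$.

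Under $R^+$, a full input has $h^{R^+}=\ell+1$ and a half input has $h^{R^+}=\ell+\beta$. For $\beta=0$, the optimum rises and all $R^+$-best inputs are full, so $R^+$ is an SAM. For $\beta=1$, some full input is $R^+$-best, so $R^+$ is a UBM.

Since $|R^-|=q+w$, (2) shows that a full input of level $\ell^*$ gives a partition of value $q+\ell^*$ under $R^-$. Every partition in $O(R^-)$ therefore represents an accepted input. Its trace is not $F_1$, $F_2$ or $\emptyset$, since these contain at most $2w<q$ reported friends. Hence $LB(R^-)=M$. For $\beta=1$, this makes $R^-$ an SIM, and so also a WIM and a UBM. For $\beta=0$, we have $\mathrm{opt}(R^-)=\mathrm{opt}(F)$, so $O(R^-)\subseteq O(F)$ and $R^-$ is an SAM. ∎

Theorems 3, 5 and 7 cover every type by which Max-Egal can be manipulated in undirected graphs. They thus prove the hardness conjectured in the appendix of [2].

## 8 The At-Least-1 Objective

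In directed graphs, the only possible manipulation of At-Least-1 is an LBM by $m^-$. Every such LBM is an SAM [2], because $R\subseteq F$ implies $O(R)\subseteq O(F)$.

**Theorem 8.** *Fix $k\ge2$. With At-Least-1 in directed graphs, the existence and improvement problems for LBM, and hence for SAM, by $m^-$ are $\Theta_2^p$-complete.*

In our reduction, naming a single friend is profitable exactly when that friend belongs to no worst truthful outcome. We must therefore make sure that every auxiliary friend belongs to some worst outcome. A gadget on five literals achieves this.

*Proof.* Membership follows from Theorems 1 and 2. We reduce from independence comparison.

Add an isolated vertex $v^*$ to $H_1$ and another isolated vertex to $H_2$. Then join every vertex of the first graph to every vertex of the second, and call the result $H$. The vertex $v^*$ lies in all maximum independent sets of $H$ exactly when $\alpha_1>\alpha_2$. Equivalently,
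$$\alpha_1>\alpha_2\iff v^*\text{ lies in no minimum vertex cover of }H. \tag{3}$$

**A system of pairs.** Take a Boolean variable for each vertex of $H$, and one more variable $\rho$. An assignment defines the vertex set $W=\{v: v\text{ has the same value as }\rho\}$. A pair of literals is *paid* if its two literals have the same value.

Start with a list containing $\{v,\rho\}$ for every vertex $v$, and $\{v,v'\},\{v,\bar\rho\},\{v',\bar\rho\}$ for every edge $vv'$. Repetitions are kept. An edge contributes one paid pair if it meets $W$, and three otherwise. So the number of paid pairs is
$$|W|+|E(H)|+2\cdot|\{\text{edges disjoint from }W\}|.$$
This is minimized exactly when $W$ is a minimum vertex cover.

Keep the *special* pair $\{v^*,\rho\}$. Replace every other entry $\{\lambda,\lambda'\}$ as follows. Introduce three new variables $a,b,c$, and list the nine pairs among $\lambda,\overline{\lambda'},a,b,c$ other than $\{\lambda,\overline{\lambda'}\}$.

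Of all ten pairs among five literals, at least four are paid. Equality holds exactly when their values split two against three. Such a split exists for any values of $\lambda,\lambda'$. The minimum number of paid pairs among the nine is therefore $3+\mathbf 1[\lambda=\lambda']$.

Moreover, any prescribed one of the nine pairs is paid in some such split. If $\lambda$ and $\overline{\lambda'}$ agree, give their value to exactly one new variable. If they disagree, give the value of one of them to two new variables, and the other value to the third. In both cases, the possible choices cover all nine pairs.

Call an assignment *optimal* if it minimizes the number of paid pairs in the final list, and let $\mu\ge3$ be this minimum. We have shown that:

- every non-special pair is paid in some optimal assignment;
- the special pair is paid in some optimal assignment if and only if $v^*$ lies in a minimum vertex cover.

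**The construction of $G$.** Create a vertex for each literal. Order the variables cyclically, and add edges from both literals of each variable to both literals of the next. Call this the *ring*. For each pair $\{\lambda,\lambda'\}$ of the final list, create two friends of $m$. One has edges to $\lambda$ and $\lambda'$, and the other has edges to their negations. The manipulator has edges to all these friends, and no incoming edges. Finally, add $k-2$ disjoint directed cycles of length two.

**The feasible partitions.** In an At-Least-1 partition, each coalition contains a directed cycle. Apart from the $k-2$ added cycles, every cycle lies in the ring and visits every variable. Hence two coalitions contain ring cycles, and each of them contains exactly one literal of every variable. All friends lie in these two coalitions, and so does $m$.

Declare the literals in the coalition of $m$ true. Call a friend *stuck* if both of its neighbors are true. Stuck friends must be with $m$, and their number equals the number of paid pairs. Conversely, every assignment gives a partition in $O(F)$ whose trace is the set of stuck friends: put all other friends with the false literals. Thus $LB(F)=\mu$.

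For each friend $f$, the set $O(\{f\})$ is non-empty, since $f$ is stuck under some assignment. If $f$ is stuck under an optimal assignment, then $LB(\{f\})=\mu$. Otherwise $LB(\{f\})\ge\mu+1$, because every partition in $O(\{f\})$ places both $f$ and all stuck friends with $m$.

Negating all variables preserves the paid pairs and exchanges the roles of the two friends of each pair. Therefore $\{f\}$ is an LBM exactly when the pair of $f$ is paid in no optimal assignment. By (3), this happens exactly when the pair is special and $\alpha_1>\alpha_2$.

Reporting one friend of the special pair gives the reduction for the improvement problem. By Theorem 2, single-friend reports suffice, so the same graph gives the reduction for the existence problem. ∎

## 9 Conclusions and Future Work

For every fixed $k\ge2$, we classified the existence and improvement problems for Max-Egal, and for At-Least-1 in directed graphs. In each manipulable setting, checking a report is $\Theta_2^p$-complete. With Max-Egal, deciding whether a profitable report exists is $\Sigma_2^p$-complete, except for UBM by removing edges. Social awareness does not lower this complexity, although SAM can be found in polynomial time for the utilitarian objective [2].

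Two questions about removing edges from undirected graphs remain open. One is the exact complexity when the egalitarian welfare is bounded by a constant. The other is the exact complexity of UBM if the empty report is forbidden. The shrinking argument of Theorem 2 does not apply to either, since hiding a friend also lowers that friend's apparent utility. It would also be interesting to find the smallest welfare for which Theorem 5 holds.
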